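# A Sparse Hadamard Theorem and the Dantzig Selector for Nonlinear Estimating Equations

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Dantzig selector can be written down for any estimating equation. For nonlinear equations it is a nonconvex program, and its general theory rests on an assumed global identification condition. This paper derives both identification and a polynomial-time estimator from conditions on the Jacobian. We assume that, throughout a sufficiently large region, the Jacobian is bounded and uniformly continuous, and that it and its transpose are invertible on sparse vectors, up to a large multiple of the sparsity $s$. No loss function, monotonicity, or initial estimator is needed. The multiple is doubly exponential in a power of a condition number. We prove that doubly exponential growth is unavoidable, both for identification and for black-box computation. In a smooth sub-Gaussian instrumental variable model with inverse censoring weights and such a Jacobian, the estimator attains the rate $\sqrt{s\log p/n}$ whenever $s\log p=o(n)$.

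*Key words and phrases:* Censored regression, Dantzig selector, estimating equations, global identification, query complexity.

## 1. Introduction

Genomic studies routinely record far more predictors than patients. Many of the models used to analyze them, particularly those with censored outcomes or confounded predictors, are specified through estimating equations. Variable selection must then be carried out with no likelihood to maximize.

Penalization methods such as the LASSO (Tibshirani (1996)) have been adapted to this setting by Johnson, Lin, and Zeng (2008). Gauss and Nagler (2024) developed a general high-dimensional theory for penalized estimating equations under a definiteness condition on the symmetrized Jacobian. Yang et al. (2021) gave algorithms that converge for monotone equations. Conditions of this kind ask the equations to behave like the gradient of a convex loss.

The Dantzig selector (Candès and Tao (2007)) asks only that every equation be nearly solved. Li, Dicker, and Zhao (2014) exploited this for censored linear regression, using a $\sqrt n$-consistent initial estimator and a fixed number $p$ of predictors. They closed by calling for a theory with diverging $p$ and for an extension to general estimating equations. They suggested that the Dantzig selector might have computational and theoretical advantages there.

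For linear equations the program is convex and well understood (Gautier and Tsybakov (2011)). For nonlinear equations, Neykov et al. (2018) and Belloni et al. (2018) analyzed its global minimizer. Their general results take identification of the sparse parameter as a condition and do not show how to find that minimizer. Blumensath (2013) gave a convergent thresholding algorithm for maps that are close to linear.

In fixed dimension both difficulties have a classical remedy. By the theorem of Hadamard (1906), a smooth map whose Jacobian has a uniformly bounded inverse is globally invertible. Under a related rank condition, Forneron and Zhong (2023) showed that simple iterations solve moment equations without convexity. These results are unavailable when $p>n$, because the sample Jacobian is then typically singular everywhere. They cannot simply be transferred from the population either, because their paths can leave the sparse vectors on which sample and population agree. It is therefore natural to ask (i) whether a sparse rank condition implies global identification, (ii) whether it makes the sparse root computable, and (iii) at what order of sparsity it must hold.

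We answer these questions for differentiable equations whose Jacobian, over a large enough region, is bounded, uniformly continuous, and sparsely invertible on both sides. First, we prove a sparse Hadamard theorem, which gives an error bound for the nonconvex Dantzig selector. Second, given bounds on the constants involved, we attain the same error bound from the starting value zero, with a few gradient steps and convex programs. Third, we find an unusual price for the absence of a loss function. With condition number $\gamma$, sparse invertibility up to order $s\exp\exp(c_0\gamma^9)$ suffices, whereas order $s\exp\exp(c\sqrt\gamma)$ does not, for an absolute $c>0$.

Section 2 reviews the nonlinear Dantzig selector and states the conditions. Section 3 describes the procedure, and Section 4 gives its properties. Section 5 contains the lower bounds. Section 6 treats a censored regression model, and Section 7 is a discussion. Proofs are collected in the supplement at the end.

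## 2. Estimating Equations and the Dantzig Selector

Let $U:\mathbb R^p\to\mathbb R^q$ be a continuously differentiable estimating function with Jacobian $J(\beta)$. The main case is $q=p$. The truth $\beta_0$ has support $A$, with $|A|\le s$ and $\|\beta_0\|\le R$. Everything before Section 6 is deterministic.

Write $\|\cdot\|$ for the Euclidean or spectral norm. A vector is $k$-sparse if it has at most $k$ nonzero entries. Let $v_{[k]}$ retain the $k$ entries of $v$ largest in absolute value and set the others to zero. Put $\|v\|_{(k)}=\|v_{[k]}\|$. This is a norm that is nondecreasing in $k$ and at most $\sqrt k\|v\|_\infty$. For a matrix $M$, let $\|M\|_{(k)}$ be the largest spectral norm of a submatrix with at most $k$ rows and $k$ columns.

Splitting $v$ into blocks of $k$ entries in decreasing order of magnitude gives the standard bounds
$$\|v-v_{[k]}\|\le\frac{\|v\|_1}{\sqrt k},\qquad \|Mv\|_{(k)}\le\|M\|_{(k)}\Big(\|v\|+\frac{\|v\|_1}{\sqrt k}\Big).\tag{2.1}$$

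### 2.1. The nonlinear Dantzig selector

The Dantzig selector $\hat\beta_D$ is any solution to
$$\text{minimize }\|\beta\|_1\quad\text{subject to }\|U(\beta)\|_\infty\le\lambda,\ \ \|\beta\|\le R.\tag{2.2}$$
The program is unchanged if the equations are reordered or their signs are reversed. The conditions below share this invariance.

### 2.2. Sparse invertibility

Fix constants $0<\kappa\le L$ and $0<r\le R$, and an integer $K\ge s$. Put $\rho=L/\kappa$. Let the *condition number* $\gamma$ be an integer with $\gamma\ge\max(2,\rho,R/r)$. With $\bar R=72\rho^2R$, define the convex region
$$\mathcal D=\{\beta:\|\beta\|\le\bar R,\ \|\beta\|_1\le\sqrt K\bar R\}.$$
It contains every $K$-sparse vector of norm at most $\bar R$.

**(C1)** For all $\beta\in\mathcal D$, all $s\le k\le K$, and all $k$-sparse $v$ and $u$,
$$\|J(\beta)v\|_{(k)}\ge\kappa\|v\|,\qquad\|J(\beta)'u\|_{(k)}\ge\kappa\|u\|.$$

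**(C2)** On $\mathcal D$, $\|J(\beta)\|_{(K)}\le L$, and $\|J(\beta)-J(\tilde\beta)\|_{(K)}\le\kappa/16$ whenever $\|\beta-\tilde\beta\|\le r$.

**(C3)** $K\ge s\exp\exp(c_0\gamma^9)$, where $c_0$ is a sufficiently large absolute constant.

The first inequality in (C1) says that a change in a few parameters is visible in a few equations. It is a sparse singular value condition of the type used by Belloni et al. (2018). The second says that any combination of a few equations can be moved by a few parameters. It cannot be dropped: $x\mapsto(\sin x,1-\cos x)$ satisfies the first inequality and has infinitely many roots.

**Lemma 1.** *Suppose $J=\Gamma H$, where $v'Hv\ge c\|v\|^2$ for all $v$, and the absolute row and column sums of $\Gamma$ and $\Gamma^{-1}$ are at most $D$. Then both inequalities in (C1) hold for all $k$, with $\kappa=c/(2D^3)$.*

Taking $\Gamma=I$ gives strongly monotone equations, but the class is much larger. A cyclic permutation matrix qualifies although all its proper principal submatrices are singular.

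Both factors may also depend on $\beta$. Let $\Gamma_\vartheta$ rotate each of $p/2$ coordinate pairs through the angle $\vartheta$. Take $U(\beta)=\Gamma_\vartheta\Delta$, where $\Delta=\beta-\beta_0$ and $\vartheta=\frac14\log(1+\|\Delta\|^2)$. Then $J=\Gamma_\vartheta H$ with $\|H-I\|\le1/2$, so Lemma 1 applies. Yet $U$ reverses direction along every ray from $\beta_0$, so no fixed linear recombination of these equations is strictly monotone.

## 3. A Two-Stage Dantzig Selector

Correcting $k$ equations can require $k$ new coefficients, and these can disturb many more equations. The fit is informative only if the equations controlled greatly outnumber the coefficients used. We keep track of both numbers.

### 3.1. Global stage

A *window* is a pair of integers $(a,b)$ with $s\le a<b\le K$ and $b=2^wa$ for an integer $w$, its *width*. The current estimate is $a$-sparse and is judged on its $b$ worst equations.

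Fix a target $y\in\mathbb R^q$, a window of width $w\ge256\gamma^2$, and an $a$-sparse $\beta$. Put $F=U(\beta)-y$ and $f=\|F\|_{(b)}$. One *descent step* is as follows.

1. Let $j=\lfloor w/(64\gamma^2)\rfloor$ and $k_l=2^{lj}a$. Choose $l\in\{0,\dots,64\gamma^2-1\}$ to minimize $\|F\|^2_{(k_{l+1})}-\|F\|^2_{(k_l)}$. Put $k=k_l$ and $u=F_{[k]}$.
2. If $\|u\|\le f/2$, set $\beta^+=\beta$. Otherwise let $v$ be the unit vector in the direction of $\{J(\beta)'u\}_{[k]}$, and set $\beta^+=\beta-fv/(8\gamma^2\kappa)$.
3. Replace the window by $(a^+,b^+)=(2k_l,\,k_{l+1}/2)$.

Step 2 is a thresholded gradient step. Step 1 finds a long range of ranks that carries almost none of the residual, and Step 3 confines all later work to that range. The pigeonhole argument over scales is in the spirit of the strong regularity lemma of Alon et al. (2000).

The global stage starts at $\beta=0$, with $y=0$ and the widest window having $a=s$. It takes $\lceil32\gamma^2\log(8\gamma^2)\rceil$ steps and returns $\beta^{(0)}$.

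### 3.2. Local stage

Let $k_*=\lceil1024\rho^2\rceil s$, $e_0=r$, and $e_{t+1}=e_t/2+3\sqrt{k_*}\lambda/\kappa$. Define $\beta^{(t+1)}$ as a solution to the linearized Dantzig-type problem
$$\begin{aligned}&\text{minimize }\|\beta\|_1\\&\text{subject to }\|U(\beta^{(t)})+J(\beta^{(t)})(\beta-\beta^{(t)})\|_{(k_*)}\le\sqrt{k_*}\lambda+\kappa e_t/8.\end{aligned}\tag{3.1}$$
Since $\|z\|_{(k)}^2=\min_{\nu\ge0}\{k\nu+\sum_j(z_j^2-\nu)_+\}$, this is a second-order cone program of polynomial size. As is customary, we treat such programs as solved exactly.

The *two-stage Dantzig selector* $\hat\beta$ is the iterate obtained after $\lceil\log_2\{\kappa r/(\sqrt{k_*}\lambda)\}\rceil$ programs. The procedure takes $s,K,\kappa,L,r,R$ and $\lambda$ as inputs. Its running time is polynomial in $\gamma$ as well as in the dimensions.

## 4. Theoretical Results

We first show that descent steps solve the equations approximately while staying sparse. We then use them to carry out the homotopy argument behind Hadamard's theorem within the sparse vectors. The error bounds follow from this.

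### 4.1. Descent within a window

**Lemma 2.** *Assume (C1) and (C2). Suppose a descent step starts with $w\ge256\gamma^2$, $f\le8LR$, and $\|\beta\|+4f/\kappa\le\bar R$. Then the new window lies inside the old one and has width at least $w/(256\gamma^2)$. The point $\beta^+$ is $a^+$-sparse, and $f^+=\|U(\beta^+)-y\|_{(b^+)}$ satisfies*
$$f^+\le\Big(1-\frac1{32\gamma^2}\Big)f,\qquad\|\beta^+-\beta\|\le\frac{4(f-f^+)}\kappa.$$

The last two hypotheses are inherited by $\beta^+$. Steps can thus be repeated for as long as the width lasts, and the total distance traveled is at most $4f/\kappa$.

### 4.2. Global identification

**Theorem 1 (Sparse Hadamard theorem).** *Assume (C1) and (C2). There is an absolute constant $c_1$ such that, if $s\le a$ and $a\exp\exp(c_1\gamma^9)\le b\le K$, then*
$$\|U(\beta)-U(\tilde\beta)\|_{(b)}\ge\frac\kappa2\|\beta-\tilde\beta\|$$
*for all $a$-sparse $\beta$ and $\tilde\beta$ of norm at most $8\rho R$.*

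The mean value theorem does not give this, since an average of invertible Jacobians can be singular. As in the version of Hadamard's theorem for balls (John (1968)), the conditions hold on a larger ball than the conclusion.

**Corollary 1.** *Assume (C1)–(C3). If $\|\beta\|\le R$ and $\|\beta\|_1\le\|\beta_0\|_1$, then $\|U(\beta)-U(\beta_0)\|_{(K)}\ge\kappa\|\beta-\beta_0\|/3$.*

The corollary also applies to a discontinuous estimating function $\tilde U$ that is uniformly within $\nu$ of such a $U$ in the norm $\|\cdot\|_{(K)}$. If $\|\tilde U(\beta_0)\|_\infty\le\lambda$, every Dantzig selector based on $\tilde U$ has error at most $6(\sqrt K\lambda+\nu)/\kappa$.

### 4.3. Estimation and selection

**Theorem 2 (Error bound).** *Assume (C1)–(C3), and let $\lambda>0$ satisfy $\|U(\beta_0)\|_\infty\le\lambda\le\kappa r/(16\sqrt K)$. Put $\theta=225\rho\sqrt s\,\lambda/\kappa$. Then every solution $\hat\beta_D$ of (2.2) and the two-stage selector $\hat\beta$ satisfy*
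$$\|\hat\beta_D-\beta_0\|\le\theta,\qquad\|\hat\beta-\beta_0\|\le\theta.$$
*Their $L_1$ errors are at most $2\sqrt s\,\theta$.*

The doubly exponential factor governs when the theorem applies. It does not enter the error bound. Since no coordinate is wrong by more than $\theta$, we have the following.

**Corollary 2 (Model selection).** *If, in addition, $\min_{j\in A}|\beta_{0j}|>2\theta$, then $\{j:|\hat\beta_j|>\theta\}=A$. Any refit on this set coincides with the same refit on the true model.*

## 5. Necessity of the Doubly Exponential Order

For linear equations, an order $K$ proportional to $\rho^2s$ is enough; see (S.4). One might therefore suspect that (C3) is an artifact of the shrinking windows. The next theorem shows otherwise.

**Theorem 3 (Lower bounds).** *There is an absolute constant $c_2$ with the following property. For every $K\ge16$ and $1\le s\le K$, there are smooth systems with $q=p\le c_2K^4$ that satisfy (C1) and (C2) on all of $\mathbb R^p$, with $R=1$ and*
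$$\gamma\le c_2(\log\log K)^2,$$
*and that behave as follows.*

*(a) One such system has two 1-sparse roots in the unit ball, at distance 1 from each other.*

*(b) There is a family of such systems, each with an $s$-sparse root $\beta_0$ of norm 1, for which $\|U(\beta)-U(\tilde\beta)\|_{(K)}\ge\kappa\|\beta-\tilde\beta\|$ whenever $\beta-\tilde\beta$ is $K$-sparse. If $K\ge k_*$, then $\beta_0$ is the only solution of (2.2) with $\lambda=0$. Suppose a randomized algorithm accesses $U$ through its values and derivatives at arbitrary points. If it has error below $1/2$ with probability at least $1/2$ on every member of the family, it needs at least $K^{s/4}/2-1$ queries.*

Take $s\le\sqrt K$ and $K$ large. Sparse invertibility then gives identification and tractability when $\gamma$ is at most a small multiple of $(\log\log K)^{1/9}$. Each can fail when $\gamma$ is of order $(\log\log K)^2$. In (b), the number of queries is superpolynomial in $p$ as $s\to\infty$.

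Both parts rest on a fact about matrices. A matrix can be sparsely invertible on both sides and still miss a vector at every order of sparsity up to $K$.

**Lemma 3.** *For each $K\ge16$ there are $N=O(K^2)$, an $N\times N$ matrix $B$, and $z\in\mathbb R^N$, with $\|B\|\le1$ and $\|z\|\le1$, such that*
$$\|Bv+tz\|_{(k)}\ge\sigma(\|v\|^2+t^2)^{1/2},\qquad\|B'v\|_{(k)}\ge\sigma\|v\|$$
*for all $1\le k\le K$, all $k$-sparse $v$, and all real $t$. Here $\sigma=c_3/(\log\log K)^2\le1$ for an absolute $c_3>0$.*

The construction uses a Cauchy–Toeplitz matrix, of the kind studied by Tyrtyshnikov (1992), to shift the dyadic scales of sparsity by half a step. The needle-in-a-haystack argument that completes part (b) is standard (Nemirovski and Yudin (1983)).

## 6. Example of Censored Regression with Endogenous Covariates

Let $(Y_i,X_i,Z_i,C_i)$, $i=1,\dots,n$, be iid. The covariates $X$ and the instruments $Z$ lie in $\mathbb R^p$, and
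$$E\{Z\,m(Y,X'\beta_0)\}=0$$
for a known function $m$. Without censoring, this is a nonlinear instrumental variable model of the kind studied by Fan and Liao (2014) and Belloni et al. (2018).

The outcome is recorded as $Y_i^*=Y_i\wedge C_i$ and $\delta_i=I(Y_i\le C_i)$. Let $G(t)=P(C\ge t)$ have the estimate $\hat G$. Put $\omega_i=\delta_i/G(Y_i^*)$ and $\hat\omega_i=\delta_i/\hat G(Y_i^*)$, and take
$$U(\beta)=\frac1n\sum_{i=1}^n\hat\omega_iZ_i\,m(Y_i^*,X_i'\beta).$$
We assume the following, with constants that do not depend on $n$.

**(D1)** The variables $m(Y,X'\beta_0)$, $v'X$, and $v'Z$, for $\|v\|=1$, have bounded sub-Gaussian norms. The derivative $\dot m(y,t)=\partial m(y,t)/\partial t$ is bounded and Lipschitz in $t$, uniformly in $y$. Also $\|\beta_0\|\le R/2$.

**(D2)** $C$ is independent of $(Y,X,Z)$, $G(Y)$ is bounded away from zero, and $\max_i|\hat\omega_i-\omega_i|=o_P(\sqrt{\log p/n})$.

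**(D3)** At every $\beta$, the matrix $J_0(\beta)=E\{\dot m(Y,X'\beta)ZX'\}$ satisfies the inequalities of (C1) with constant $2\kappa$ for $s\le k\le K_n$, where $K_n/s\to\infty$.

The rate in (D2) holds if $G$ is known. By the Dvoretzky–Kiefer–Wolfowitz inequality, it also holds for the empirical $\hat G$ when every $C_i$ is recorded, as with administrative censoring.

For an instance of (D3), take $m(y,t)=\varphi(t)-y$ and $E(Z\mid X)=\Gamma X$, with an unknown $\Gamma$ as in Lemma 1. Then $J_0(\beta)=\Gamma E\{\varphi'(X'\beta)XX'\}$. So (D3) holds if $\varphi'$ and the eigenvalues of $E(XX')$ are bounded below by a positive constant.

**Theorem 4.** *Assume (D1)–(D3), $p\ge n$, and $s\log p=o(n)$. Let $\lambda=c_4\sqrt{\log p/n}$ with $c_4$ large enough. There are constants $L$ and $r$, and an order $K=O(s)$, for which the following hold with probability tending to one.*

*(a) The conditions of Theorem 2 are met. Hence $\hat\beta_D$ and $\hat\beta$ have error $O(\sqrt{s\log p/n})$, and $\hat\beta$ requires $O(1)$ descent steps and $O(\log n)$ convex programs.*

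*(b) Suppose also that $s\log p=o(\sqrt n)$, and fix $\varepsilon>0$. Let $\tilde\beta$ solve the linear program*
$$\text{minimize }\|\beta\|_1\quad\text{subject to }\|U(\hat\beta)+J(\hat\beta)(\beta-\hat\beta)\|_\infty\le(1+\varepsilon)\lambda.$$
*Then $\|\tilde\beta\|_1\le\|\hat\beta_D\|_1$, $\|\tilde\beta\|\le R$, and $\|U(\tilde\beta)\|_\infty\le(1+2\varepsilon)\lambda$.*

The model contains Gaussian linear regression. The rate in (a) is therefore minimax when $s\le p^{1-c}$ for some $c>0$ (Raskutti, Wainwright, and Yu (2011)). Part (b) says that the nonconvex program (2.2) is itself solved globally, up to an arbitrarily small relative relaxation of $\lambda$.

## 7. Discussion

Several questions remain. The order in (C3) is astronomically large even for moderate $\gamma$, so Theorem 4 should be read as an asymptotic statement. By Theorem 3, a practical bound must use structure beyond (C1) and (C2). The correct power of $\gamma$ inside the double exponential lies between $1/2$ and $9$, and we have not determined it.

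The procedure needs an upper bound on the sparsity and valid regularity constants. We have not studied data-driven tuning or finite-sample performance. In the model of Section 6, Corollary 2 requires signals of order $\sqrt{s\log p/n}$, which we do not claim is optimal.

Finally, the second inequality in (C1) will typically fail for overidentified systems, and the algorithm requires a differentiable $U$. For the discontinuous Buckley–James function only the remark after Corollary 1 is available, and we have not verified (C1) for its limit.

## Supplement: Proofs

We use repeatedly that $U(x)-U(\tilde x)=\bar J(x-\tilde x)$, where $\bar J$ is the average of $J$ over the segment joining the two points.

### S1. Proof of Lemma 1

Let $M$ have absolute row and column sums at most $D$. By the Cauchy–Schwarz inequality, $(Mx)_i^2\le D\sum_j|M_{ij}|x_j^2$. Summing over $k$ rows gives at most $D\sum_j\pi_jx_j^2$, where $0\le\pi_j\le D$ and $\sum_j\pi_j\le kD$. Hence $\|Mx\|_{(k)}\le D\|x\|_{(k)}$ for every $k$.

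Let $v$ be a $k$-sparse unit vector. Then $\|\Gamma Hv\|_{(k)}\ge\|Hv\|_{(k)}/D\ge v'Hv/D\ge c/D$, and $D\ge1$.

Next, $x=\Gamma'v$ has $1/D\le\|x\|\le D$ and $\|x\|_1\le D\sqrt k$. Applying (2.1) to the one-row matrix $x'H$ gives $c/D^2\le x'Hx\le2D\|H'x\|_{(k)}$. Since $H'x=J'v$, the lemma follows. ∎

### S2. Proof of Lemma 2

With $x=w/(64\gamma^2)\ge4$, the new width is $\lfloor x\rfloor-2\ge x/4$. The windows are nested by construction, and $\beta^+$ has at most $a+k\le2k$ nonzero entries.

The $64\gamma^2$ increments in Step 1 sum to at most $f^2$, so the chosen one is at most $f^2/(64\gamma^2)$. Take any set of at most $b^+$ equations, and let $T$ be its union with the indices retained in $u$. Then $|T|\le k_{l+1}\le b$. Writing $F_T$ for $F$ set to zero outside $T$, we obtain
$$\|F_T\|\le f,\qquad\|F_T-u\|\le f/(8\gamma).\tag{S.1}$$
If $\|u\|\le f/2$, this gives $f^+\le9f/16$, and both claims hold.

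Otherwise let $\eta=f/(8\gamma^2\kappa)$. Then $\eta\le R/\gamma\le r$ and $\eta L^2\le\kappa f/8$. Also $\eta\le4f/\kappa$, so $\beta^+\in\mathcal D$.

By (C1), $u'J(\beta)v=\|J(\beta)'u\|_{(k)}\ge\kappa\|u\|$. By (C2) and (S.1),
$$F_T'\bar Jv\ge\frac{15}{16}\kappa\|u\|-\frac{Lf}{8\gamma}\ge\frac{11}{32}\kappa f.$$
Since $U(\beta^+)-y=F-\eta\bar Jv$,
$$\|\{U(\beta^+)-y\}_T\|^2\le f^2-\tfrac{11}{16}\eta\kappa f+\eta^2L^2\le f^2-\tfrac12\eta\kappa f\le(f-\kappa\eta/4)^2.$$
The original set of equations was arbitrary, so $f^+\le f-\kappa\eta/4$. This gives both inequalities. ∎

### S3. Proof of Theorem 1

Suppose $x,\tilde x\in\mathcal D$ differ by a $k$-sparse vector, with $s\le k\le K$. Then $\|U(x)-U(\tilde x)\|_{(K)}\le L\|x-\tilde x\|$, and
$$\|U(x)-U(\tilde x)\|_{(k)}\ge\tfrac{15}{16}\kappa\|x-\tilde x\|\quad\text{if }\|x-\tilde x\|\le r.\tag{S.2}$$

*A grid of targets.* Put
$$d=\|\beta-\tilde\beta\|\le16\rho R,\qquad N=160\gamma^3,\qquad\mu=Ld/N,\qquad\epsilon=\mu/(8\rho).$$
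For $0\le i,j\le N$, let $x_{i,0}=\beta+(i/N)(\tilde\beta-\beta)$ and
$$y_{i,j}=\Big(1-\frac jN\Big)U(x_{i,0})+\frac jN\Big\{\Big(1-\frac iN\Big)U(\beta)+\frac iNU(\tilde\beta)\Big\}.$$
These targets deform the image of the segment into a straight segment with the same endpoints. The Lipschitz bound gives
$$\|y_{i+1,j}-y_{i,j}\|_{(K)}\le\mu,\qquad\|y_{i,j+1}-y_{i,j}\|_{(K)}\le\mu/2.$$

*Lifting the grid.* Begin with the widest window whose lower end is $2a$ and whose upper end is at most $b$. We construct points $x_{i,j}$ one at a time so that, in the current window $(a',b')$,
$$x_{i,j}\text{ is }a'\text{-sparse},\qquad\|U(x_{i,j})-y_{i,j}\|_{(b')}\le\epsilon.\tag{S.3}$$
Once (S.3) holds, it continues to hold as the window shrinks. It holds for $j=0$, and for the endpoints $x_{0,j}=\beta$ and $x_{N,j}=\tilde\beta$.

For $0<i<N$, obtain $x_{i,j+1}$ from $x_{i,j}$ by $t_1=\lceil32\gamma^2\log(8\gamma)\rceil$ descent steps with target $y_{i,j+1}$. The initial residual is at most $\epsilon+\mu/2\le\mu\le8LR$. Lemma 2 then gives (S.3) and $\|x_{i,j+1}-x_{i,j}\|\le4\mu/\kappa$.

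The norm hypothesis of Lemma 2 holds because, inductively,
$$\|x_{i,j}\|+4\mu/\kappa\le8\rho R+4N\mu/\kappa=8\rho R+4\rho d\le\bar R.$$
At most $N^2t_1=O(\gamma^8\log\gamma)$ steps are taken, and each divides the width by at most $256\gamma^2$. The total factor is $\exp\{O(\gamma^9)\}$. Thus, for large $c_1$, every step is permitted and the final window has $b'\ge2a'$. From now on $(a',b')$ denotes this final window.

*Neighbors stay close.* We claim that $\|x_{i+1,j}-x_{i,j}\|\le2\mu/\kappa$ for all $i$ and $j$. This is clear for $j=0$. If it holds for $j$, then
$$\|x_{i+1,j+1}-x_{i,j+1}\|\le10\mu/\kappa\le160\rho^2R/N\le r.$$
So (S.2) applies with $k=b'$. Together with (S.3), it improves the bound to $16(\mu+2\epsilon)/(15\kappa)\le2\mu/\kappa$, proving the claim.

*Conclusion.* At $j=N$, neighboring targets differ by $\{U(\tilde\beta)-U(\beta)\}/N$. Apply (S.2) and (S.3) to each pair of neighbors and sum over $i$:
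$$\tfrac{15}{16}\kappa d\le\|U(\beta)-U(\tilde\beta)\|_{(b')}+2N\epsilon.$$
Since $2N\epsilon=\kappa d/4$ and $b'\le b$, the theorem follows. ∎

### S4. Proofs of Corollary 1 and Theorem 2

We use the cone argument of Candès and Tao (2007). If $\|\beta\|_1\le\|\beta_0\|_1$, then $\Delta=\beta-\beta_0$ lies in the cone $\|\Delta\|_1\le2\sqrt s\|\Delta\|$.

Write $k=k_*$, which is at most $K$ by (C3). For $\Delta$ in the cone, $\|\Delta\|_1/\sqrt k\le\|\Delta\|/(16\rho)$. Hence (2.1) gives
$$\|\Delta_{[k]}\|\ge\tfrac{15}{16}\|\Delta\|,\qquad\|M(\Delta-\Delta_{[k]})\|_{(K)}\le\tfrac18\kappa\|\Delta\|\quad\text{if }\|M\|_{(K)}\le L.$$
In particular,
$$\|J(x)\Delta\|_{(k)}\ge\tfrac{13}{16}\kappa\|\Delta\|\quad\text{for all }x\in\mathcal D.\tag{S.4}$$

*Corollary 1.* The point $\tilde\beta=\beta_0+\Delta_{[k]}$ is $(k+s)$-sparse and has norm at most $3R$. By (C3), Theorem 1 applies to $\tilde\beta$ and $\beta_0$ with $b=K$. Therefore
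$$\|U(\beta)-U(\beta_0)\|_{(K)}\ge\frac\kappa2\|\Delta_{[k]}\|-\frac\kappa8\|\Delta\|\ge\frac{11}{32}\kappa\|\Delta\|.$$

*The exact selector.* Since $\beta_0$ is feasible for (2.2), Corollary 1 shows that $\Delta=\hat\beta_D-\beta_0$ has norm at most $6\sqrt K\lambda/\kappa\le r$. By (C2) and (2.1), $\|\{\bar J-J(\beta_0)\}\Delta\|_{(k)}\le\kappa\|\Delta\|/8$. With (S.4), this yields $\frac{11}{16}\kappa\|\Delta\|\le2\sqrt k\lambda$. So $\|\Delta\|\le3\sqrt k\lambda/\kappa\le\theta$.

*The global stage.* The initial residual is at most $LR+\sqrt K\lambda\le2LR$. Let $(a,b)$ be the last window. By Lemma 2, $\beta^{(0)}$ is $a$-sparse, $\|\beta^{(0)}\|\le8\rho R$, and
$$\|U(\beta^{(0)})\|_{(b)}\le2LR/(8\gamma^2)\le\kappa r/4.$$
The width has been divided by at most $\exp\{O(\gamma^3)\}$. For large $c_0$, the last window therefore still meets the requirement of Theorem 1. Since $\|U(\beta_0)\|_{(b)}\le\kappa r/16$, that theorem gives $\|\beta^{(0)}-\beta_0\|\le r$.

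*The local stage.* The upper bound on $\lambda$ ensures that $e_t\le r$ for all $t$. Suppose that $\beta^{(t)}\in\mathcal D$, and that $\Delta_t=\beta^{(t)}-\beta_0$ satisfies $\|\Delta_t\|\le e_t$ and $\|\Delta_t\|_1\le\sqrt K\|\Delta_t\|$. This is true for $t=0$, since $\Delta_0$ is $K$-sparse.

By (C2) and (2.1),
$$\|U(\beta^{(t)})-J(\beta^{(t)})\Delta_t-U(\beta_0)\|_{(k)}\le\kappa e_t/8.$$
So $\beta_0$ is feasible for (3.1), and $\Delta_{t+1}$ lies in the cone. Now (S.4) gives
$$\tfrac{13}{16}\kappa\|\Delta_{t+1}\|\le2\sqrt k\lambda+\kappa e_t/4,$$
whence $\|\Delta_{t+1}\|\le e_{t+1}$. Also $\|\beta^{(t+1)}\|\le2R$ and $\|\beta^{(t+1)}\|_1\le\sqrt sR$, so the induction continues.

Finally, $e_t\le2^{-t}r+6\sqrt k\lambda/\kappa$, which at termination is at most $7\sqrt k\lambda/\kappa\le\theta$. The $L_1$ bounds follow from the cone inequality. ∎

### S5. Proof of Lemma 3

*The half shift.* Let $t_{ij}=1/\{\pi(i-j-\frac12)\}$ for integers $i$ and $j$. This Toeplitz array has symbol $\mathrm i e^{\mathrm i\vartheta/2}$ on $(0,2\pi)$, which has modulus one. All its submatrices therefore have norm at most 1.

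Put $T_l=(t_{ij})_{1\le i,j\le l}$. Since $t_{i,j-1}=-t_{ji}$, the block with rows $1,\dots,l$ and columns $0,\dots,l-1$ equals $-T_l'$.

We show that $\|T_l^{-1}\|=O\{\log(l+1)\}$. The matrix $M=-\pi T_l'$ has entries $1/(i-j+\frac12)$. The inversion formula for Cauchy matrices (Schechter (1959)) gives
$$|(M^{-1})_{ji}|=\frac{\alpha_i\alpha_{j^*}}{|i-j+\frac12|},\qquad\alpha_i=\frac12\prod_{h=1}^{i-1}\Big(1+\frac1{2h}\Big)\prod_{h=1}^{l-i}\Big(1-\frac1{2h}\Big),$$
where $j^*=l+1-j$. Here $\alpha_i=O(\sqrt{i/i^*})$.

With $d=|i-j|+1$, we have $i\le j+d$ and $j^*\le i^*+d$. Each entry is therefore at most a constant times
$$\frac1d+\frac1{\sqrt{dj}}+\frac1{\sqrt{di^*}}+\frac1{\sqrt{ji^*}}.$$
The first term defines a matrix with row and column sums $O\{\log(l+1)\}$. Each of the others defines a matrix with Frobenius norm $O\{\log(l+1)\}$. Thus, for an absolute $c>0$, the singular values of $T_1,\dots,T_m$ are all at least $\tau=c/\log(m+1)\le1$.

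*The construction.* Let $m$ be the smallest positive integer with $2^m\ge64K/\tau^2$. Then $2^m=O(K^2)$ and $1/\tau=O(\log\log K)$.

Partition $N=2^{m+1}-2$ coordinates into blocks $I_1,\dots,I_m$ with $|I_i|=2^i$. Let the columns of $Q$ be the indicators of these blocks, normalized to unit length. Define
$$B=QT_mQ'+(I-QQ'),\qquad z=Qz_0,\qquad z_0=(t_{10},\dots,t_{m0})'.$$
Both have norm at most 1.

*The inequalities.* Let $v$ be $k$-sparse, with $\|v\|^2+t^2=1$. Let $l\le m$ be the smallest integer with $2^l\ge64k/\tau^2$, and put $\delta=\tau/8$. Write $x=Q'v$ and $v^\perp=v-Qx$. Then
$$Bv+tz=Q\zeta+v^\perp,\qquad\zeta=T_mx+tz_0,\qquad\|\zeta\|\le1.$$
By the Cauchy–Schwarz inequality, $x_i^2\le k2^{-i}\|v_{I_i}\|^2$, so $\sum_{i\ge l}x_i^2\le\delta^2$. Consequently $(\zeta_1,\dots,\zeta_l)'$ is within $\delta$ of $-T_l'(t,x_1,\dots,x_{l-1})'$.

Let $E_1=I_1\cup\dots\cup I_l$, let $E_2$ be the part of the support of $v$ outside $E_1$, and put $E=E_1\cup E_2$. On $E_1$, the vector $v^\perp$ is orthogonal to every column of $Q$. On $E_2$, the vector $Bv+tz$ differs from $v$ by $\{Q(\zeta-x)\}_{E_2}$, which has norm at most $\sqrt{k2^{-l}}\|\zeta-x\|\le2\delta$.

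So $(Bv+tz)_E$ is within $3\delta$ of a vector whose squared norm is at least
$$\tau^2\Big(t^2+\sum_{i<l}x_i^2\Big)+\|v^\perp_{E_1}\|^2+\|v_{E_2}\|^2\ge\tau^2(1-x_l^2)\ge\tau^2(1-\delta^2).$$
Hence $\|(Bv+tz)_E\|\ge\tau-4\delta=\tau/2$. Since $k\le|E|\le257k/\tau^2$, keeping the largest $k$ of these entries gives $\|Bv+tz\|_{(k)}\ge\tau^2/33$.

For $B'v$, repeat the argument with $t=0$ and $\zeta=T_m'x$. The first $l$ entries of $\zeta$ are now within $\delta$ of $T_l'(x_1,\dots,x_{l-1},0)'$, and the rest is unchanged. ∎

### S6. Proof of Theorem 3

Let $g:\mathbb R^d\to\mathbb R^d$ and $h:\mathbb R^d\to\mathbb R$ be smooth, with first and second derivatives bounded in operator norm by an absolute constant. Suppose that, at every point and for every $k\le K$,
$$\|\xi\|\le\|Dg\,\xi\|_{(k)}+|Dh\,\xi|\quad\text{for all }k\text{-sparse }\xi.\tag{S.5}$$
Take $B$ and $z$ from Lemma 3. For $\beta=(x,v_0,v_1,\dots,v_d)$, with $x\in\mathbb R^d$ and $v_j\in\mathbb R^N$, define
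$$U(\beta)=\Big(g(x)+(z'v_j)_{j=1}^d,\ \ Bv_0+h(x)z,\ \ B'v_1,\dots,B'v_d\Big).$$
This system is square, with $p=d+(d+1)N$.

*First inequality of (C1).* Let $(\xi,v_0,\dots,v_d)$ be a $k$-sparse direction, and let $\nu$ be the $\|\cdot\|_{(k)}$ norm of its image under $J$.

- From each $B'v_j$, $j\ge1$, select as many of the largest entries as $v_j$ has nonzero entries. Lemma 3 gives $\|(v_1,\dots,v_d)\|\le\nu/\sigma$.
- The second block of equations gives $\|v_0\|\le\nu/\sigma$ and $|Dh\,\xi|\le\nu/\sigma$.
- The first block then gives $\|Dg\,\xi\|_{(k)}\le2\nu/\sigma$.

By (S.5), the direction has norm at most $5\nu/\sigma$.

*Second inequality of (C1).* Let $(\mu,u_0,\dots,u_d)$ be $k$-sparse. Its image under $J'$ contains the blocks $B'u_0$ and $Bu_j+\mu_jz$, $j\ge1$. From each, select as many of the largest entries as $u_0$, respectively $(u_j,\mu_j)$, has nonzero entries. At most $k$ entries are selected, and Lemma 3 gives the inequality with constant $\sigma$.

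Thus (C1) holds with $\kappa=\sigma/5$. The Jacobian is bounded and Lipschitz with absolute constants, so (C2) holds with $L=O(1)$ and $r$ a small multiple of $\sigma$. We may therefore take $\gamma=O(1/\sigma)$.

*Part (a).* Take $d=1$, $g(x)=\sin2\pi x$, and $h(x)=1-\cos2\pi x$. Then (S.5) holds, and both $(0,0,\dots,0)$ and $(1,0,\dots,0)$ are roots.

*Part (b).* Take $d=sK$, so that $p=O(K^4)$. Divide the $d$ coordinates into $s$ groups of size $K$. Consider the $K^s$ unit vectors having one entry $s^{-1/2}$ in each group and zeros elsewhere. At most $2^sK^{s/2}$ of them lie at distance less than 1 from any given one. Greedy selection gives a subset $\mathcal E$ with pairwise distances at least 1 and $|\mathcal E|\ge(K/4)^{s/2}\ge K^{s/4}$.

Fix a smooth $\phi$ with $\phi(0)=1$ and $\phi=0$ on $[1/5,\infty)$. For $e\in\mathcal E$, let
$$\chi(x)=\phi(\|x-e\|^2),\qquad g(x)=x-\chi(x)e,\qquad h(x)=1-\chi(x).$$
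Then $\beta_0=(e,0,\dots,0)$ is a root. With $t=D\chi\,\xi$, we have $Dg\,\xi=\xi-te$ and $Dh\,\xi=-t$, so (S.5) holds.

Finite differences of $U$ have the same form, with $t=\chi(x)-\chi(\tilde x)$. The argument for the first inequality of (C1) thus gives the stated global inequality. When $K\ge k_*$, this can replace Theorem 1 in the proof of Corollary 1. It follows that $\beta_0$ is the only solution of (2.2) with $\lambda=0$.

Finally, run a deterministic algorithm that makes at most $n_0$ queries on the system with $\chi\equiv0$. The sets $\{\beta:\|x-e\|<1/2\}$, $e\in\mathcal E$, are disjoint. The queries and the output meet at most $n_0+1$ of them. For every other $e$, the algorithm receives the same answers and errs by at least $1/2$.

For $e$ uniform on $\mathcal E$, the success probability is therefore at most $(n_0+1)/|\mathcal E|$. Conditioning on the random seed extends this bound to randomized algorithms. ∎

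### S7. Proof of Theorem 4

By (D1) and Hölder's inequality, there are constants $L_0$ and $L_1$ with $\|J_0(\beta)\|\le L_0$ and $\|J_0(\beta)-J_0(\tilde\beta)\|\le L_1\|\beta-\tilde\beta\|$. Take $L=2L_0$, $r=\min\{R,\kappa/(32L_1)\}$, the smallest admissible $\gamma$, and the smallest $K$ allowed by (C3). Then $K=O(s)$, $K\le K_n$ eventually, and $\sqrt K\lambda\to0$.

Write $\mathbb P_n$ for the sample average. The weight $\omega$ is bounded and has conditional mean one given $(Y,X,Z)$. Both $\omega$ and $\hat\omega$ vanish unless $Y^*=Y$.

*Part (a).* The variables $\omega Z_jm(Y,X'\beta_0)$ are centered and uniformly subexponential. Bernstein's inequality and a union bound show that their averages are all $O(\sqrt{\log p/n})$, with probability tending to one. Likewise $\max_j\mathbb P_n|Z_jm(Y,X'\beta_0)|=O_P(1)$. With (D2), this gives $\|U(\beta_0)\|_\infty\le\lambda$ for large $c_4$. It remains to prove that
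$$\sup_{\beta\in\mathcal D}\|J(\beta)-J_0(\beta)\|_{(K)}=o_P(1).\tag{S.6}$$

Let $V$ be the set of $K$-sparse unit vectors. For $0<\epsilon<1$, it has an $\epsilon$-net, taken support by support, of size at most $(3p/\epsilon)^K=e^{o(n)}$. Bernstein's inequality over a $1/2$-net shows that, with probability tending to one,
$$\sup_{v\in V}\mathbb P_n\{(v'X)^2+(v'Z)^2\}\le c\tag{S.7}$$
for a constant $c$. By (D2), we may therefore replace $\hat\omega$ by $\omega$ in (S.6).

Fix $\epsilon$. Choose $\Lambda$ so that $E(|v'X|-\Lambda)_+^2\le\epsilon^2$ for all unit $v$, and likewise for $Z$. By Bernstein's inequality, the corresponding sample averages are at most $2\epsilon^2$ on the $\epsilon$-net, with probability tending to one. By (S.7), their square roots are $\sqrt c$-Lipschitz in $v$ on each support. These square roots are thus $O(\epsilon)$ on all of $V$.

Let $\psi$ denote truncation to $[-\Lambda,\Lambda]$, and note that
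$$|ab-\psi(a)\psi(b)|\le(|a|-\Lambda)_+|b|+|a|(|b|-\Lambda)_+.$$
By the Cauchy–Schwarz inequality, the supremum in (S.6) is within $O(\epsilon)$ of
$$\sup_{u,v\in V,\ \beta\in\mathcal D}(\mathbb P_n-E)\big\{\omega\,\psi(u'Z)\psi(v'X)\dot m(Y,X'\beta)\big\}.$$
This quantity is nonnegative, by the symmetry $u\mapsto-u$. Each summand is a Lipschitz function of $(u'Z,v'X,X'\beta)$, with a constant that does not depend on $n$.

The contraction inequality of Maurer (2016) states that, for $\ell$-Lipschitz functions $h_i$ and independent random signs,
$$E\sup_f\sum_i\varsigma_ih_i(f_i)\le\sqrt2\,\ell\,E\sup_f\sum_{i,j}\varsigma_{ij}f_{ij},$$
where $f=(f_1,\dots,f_n)$ ranges over a set of $n$-tuples of vectors. Apply it after symmetrization. The vectors $u$, $v$, and $\beta$ have $L_1$ norm $O(\sqrt K)$. Also $E\|\mathbb P_n\varsigma X\|_\infty$ and $E\|\mathbb P_n\varsigma Z\|_\infty$ are $O(\sqrt{\log p/n})$. The expected supremum is therefore $O(\sqrt{K\log p/n})=o(1)$. As $\epsilon$ was arbitrary, (S.6) follows.

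*Part (b).* Suppose $\beta-\beta_0$ lies in the cone of Section S4 and has norm $O(\sqrt s\lambda)$. The same is true of $\hat\beta-\beta_0$. By (S.7) and the block decomposition behind (2.1), $\mathbb P_n\{X'(\beta-\hat\beta)\}^2=O_P(s\lambda^2)$, uniformly over such $\beta$.

Since $\dot m$ is Lipschitz and $\max_{i,j}|Z_{ij}|=O_P(\sqrt{\log p})$,
$$\|U(\beta)-U(\hat\beta)-J(\hat\beta)(\beta-\hat\beta)\|_\infty=O_P(s\lambda^2\sqrt{\log p})=o_P(\lambda).\tag{S.8}$$
Hence $\beta_0$ and $\hat\beta_D$ are feasible for the linear program, and $\|\tilde\beta\|_1\le\|\hat\beta_D\|_1\le\|\beta_0\|_1$.

Now (S.4) gives $\|\tilde\beta-\beta_0\|=O(\sqrt s\lambda)$, so $\|\tilde\beta\|\le R$ eventually. Applying (S.8) to $\tilde\beta$ gives $\|U(\tilde\beta)\|_\infty\le(1+2\varepsilon)\lambda$. ∎
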